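# A short existence proof for generalized vector quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Fu's existence theorem for generalized vector quasi-equilibrium problems with a continuous, properly quasi-convex mapping and a continuous constraint on a compact convex subset of a locally convex space. The ordering cone is enlarged to an open set, and the Kakutani–Fan–Glicksberg theorem is applied once. No scalarization, maximum theorem or auxiliary optimization problem is needed. The same argument covers continuous, properly quasi-convex multivalued mappings.

**Key words.** Vector quasi-equilibrium problem, properly quasi-convex mapping, fixed point

## 1 Introduction

In what follows, $Z$ is a real topological vector space and $P\subset Z$ is a closed convex cone, so that $0\in P$ and $P+P\subset P$. We write $z\le z'$ when $z'-z\in P$. Consider nonempty sets $K$ and $D$, multivalued mappings $S:K\rightrightarrows K$ and $A:K\rightrightarrows D$, and a mapping $f:K\times D\times K\to Z$. A solution of the generalized vector quasi-equilibrium problem is a pair $(\bar x,\bar y)\in K\times D$ with

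$$\text{(GVQEP)}\qquad \bar x\in S(\bar x),\quad \bar y\in A(\bar x),\quad f(\bar x,\bar y,u)\ge 0\quad \forall u\in S(\bar x).$$

Fu (2000, Theorem 1) gave an existence theorem for this problem, assuming among other things that the dual cone $P^*$ has a weak\* compact convex base $B$. Fu's proof passes to the scalar function $g=\min_{z^*\in B}\langle z^*,f\rangle$, invokes Berge's maximum theorem, and applies the Kakutani–Fan–Glicksberg theorem to the minimizers of $g(x,y,\cdot)$ on $S(x)$. Long, Huang and Teo (2008) and Hou, Gong and Yang (2010) used the same fixed point theorem to obtain results of this kind without the base. For scalar problems, Cotrina and Zúñiga (2017) gave a short argument that solves an equilibrium problem on each $S(x)$ and then finds a fixed point of the solution mapping.

The aim of this note is to prove Fu's theorem without solving any auxiliary problem on $S(x)$. If (GVQEP) has no solution, then by compactness its inequality fails by a uniform margin. The points at which it fails by that margin form a mapping with closed graph and convex values, and a fixed point gives a contradiction.

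Two of the devices used are borrowed from the theory of abstract economies. Shrinking a mapping over an open set before taking a fixed point appears in Gale and Mas-Colell (1975) and Yuan and Tarafdar (1999). Enlargement by a neighbourhood of the origin is applied to constraint sets by Tulcea (1988) and Tan and Yuan (1994). Here it is applied to the cone, whose enlargements are familiar from closedness arguments (see Patriche (2016)). The contribution of this note is the way these devices are combined.

We first fix the terminology and list the tools.

**Definition 1.** A multivalued mapping $T$ between topological spaces is *upper semi-continuous* (u.s.c.) if $\{x:T(x)\subset O\}$ is open for every open set $O$. It is *lower semi-continuous* (l.s.c.) if $\{x:T(x)\cap O\ne\emptyset\}$ is open for every open set $O$. It is *continuous* if it has both properties.

**Definition 2** (Ferro (1989)). A mapping $h$ from a convex set $K$ to $Z$ is *properly quasi-convex* if, whenever $u$ lies on a segment $[u_1,u_2]\subset K$, one has $h(u)\le h(u_i)$ for at least one $i\in\{1,2\}$.

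**Definition 3.** A locally convex Hausdorff space is *quasi-complete* if its closed bounded subsets are complete.

In such a space the closed convex hull of a compact set is compact (Schaefer (1980), II.4.3). The next fact is also standard, and we include its proof for completeness.

**Lemma 1.** *A u.s.c. mapping $T$ with compact values, defined on a compact space, has compact graph.*

*Proof.* Take a net $(x_\alpha,y_\alpha)$ in the graph. After passing to a subnet, $x_\alpha\to x$. Suppose that no point of $T(x)$ is a cluster point of $(y_\alpha)$. Then $T(x)$ is covered by finitely many open sets, each of which $y_\alpha$ eventually avoids. This contradicts upper semi-continuity. So the net has a cluster point in the graph. ∎

**Lemma 2** (Kakutani–Fan–Glicksberg theorem; Fan (1952), Glicksberg (1952)). *Let $C$ be a nonempty compact convex subset of a locally convex Hausdorff space. If $T:C\rightrightarrows C$ has closed graph and nonempty convex values, then $c\in T(c)$ for some $c\in C$.*

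## 2 Generalized vector quasi-equilibrium problems

**Theorem 1.** *Let $X$ and $Y$ be real locally convex Hausdorff spaces, with $Y$ quasi-complete. Let $K\subset X$ be nonempty, compact and convex, and let $D\subset Y$ be closed and convex. Suppose that $S:K\rightrightarrows K$ is continuous with nonempty closed convex values, that $A:K\rightrightarrows D$ is u.s.c. with nonempty compact convex values, and that $f:K\times D\times K\to Z$ is continuous and satisfies*

(i) *$f(x,y,x)\in P$ whenever $x\in K$ and $y\in A(x)$;*

(ii) *$f(x,y,\cdot)$ is properly quasi-convex for each $(x,y)\in K\times D$.*

*Then* (GVQEP) *has a solution.*

*Proof.* By Lemma 1, the graphs of $S$ and $A$ are compact, hence closed, and $A(K)$ is compact. Replacing $D$ by the closed convex hull of $A(K)$, we may assume that $D$ is compact. The set

$$E=\{(x,y)\in K\times D: x\in S(x),\ y\in A(x)\}$$

is closed, hence compact. Suppose that no point of $E$ is a solution.

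1\) *A uniform margin.* For each open neighbourhood $V$ of $0$ in $Z$, put

$$W_V=\{(x,y)\in K\times D: f(x,y,u)\notin\overline{P+V}\ \text{ for some } u\in S(x)\}.$$

This set is open. Indeed, for such $x,y,u$, the continuous mapping $f$ avoids $\overline{P+V}$ on a product $N\times O$ of open neighbourhoods of $(x,y)$ and $u$. Since $S$ is l.s.c., $S(x')$ meets $O$ for all $x'$ near $x$.

The sets $W_V$ cover $E$, because any $z\notin P$ lies outside some $\overline{P+V}$: as $P$ is closed, we can choose $V$ with $(z-V-V)\cap P=\emptyset$. Also, $W_V$ grows as $V$ shrinks. By compactness, there is therefore a single $V$ with

$$E\subset W:=W_V. \tag{1}$$

2\) *A fixed point.* Define $\Phi:K\times D\rightrightarrows K$ by

$$\Phi(x,y)=\begin{cases}\{u\in S(x): f(x,y,u)\notin P+V\}, & (x,y)\in W,\\[2pt] S(x), & (x,y)\notin W.\end{cases}$$

Its values are nonempty by the definition of $W$. They are convex: if $u\in[u_1,u_2]$ and $f(x,y,u)\in P+V$, then (ii) gives

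$$f(x,y,u_i)\in f(x,y,u)+P\subset P+V\quad\text{for some } i.$$

Its graph is closed, since it is the closed set $\{(x,y,u):u\in S(x)\}$ minus the open set $(W\times K)\cap f^{-1}(P+V)$.

Lemma 2, applied to $(x,y)\mapsto\Phi(x,y)\times A(x)$ on $K\times D$, yields a pair with $x\in\Phi(x,y)\subset S(x)$ and $y\in A(x)$. This pair lies in $E$, hence in $W$ by (1). So $f(x,y,x)\notin P+V$, which contradicts (i). ∎

**Remark 1.** Theorem 1 contains Theorem 1 of Fu (2000) in full. That theorem also assumes that $Z$ is locally convex and Hausdorff, that $P$ is pointed, and that $P^*$ has a weak\* compact convex base. None of these assumptions was used above. The only deep tool is Lemma 2, on which Fu's proof also rests. Some such tool is unavoidable, since the case of $f=0$ and single-valued $S$ is Tychonoff's fixed point theorem.

**Remark 2.** The simplification lies in the choice of $\Phi$. If $\Phi(x,y)$ consists of minimizers, one must either construct a continuous quasi-convex scalarization, or show that the vector mapping $f(x,y,\cdot)$ has a least value on $S(x)$. One must then prove that minimality passes to limits. The mapping $\Phi$ above is nonempty-valued by definition, and its graph is a closed set minus an open set.

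**Remark 3.** Avoiding scalarization also removes a difficulty in the original proof. The continuity of $g=\min_{z^*\in B}\langle z^*,f\rangle$, which is used there, holds when $B$ is equicontinuous but can fail under the stated hypotheses.

For example, let $Z=C[0,1]$ carry its weak topology, let $P$ be the cone of nonnegative functions, and let $B$ be the set of probability measures. Take $K=[0,1]$, $D=\{0\}$, $S\equiv K$, $A\equiv D$ and

$$f(x,0,u)=(x-u)h_x,\qquad h_0=0,\qquad h_x(t)=\frac{2xt}{x^2+t^2}\quad(x>0).$$

By dominated convergence, $x\mapsto h_x$ is weakly continuous. Since $f$ is decreasing in $u$ and vanishes at $u=x$, all of Fu's hypotheses hold. However, $g(x,0,1)=x-1$ for $x>0$, whereas $g(0,0,1)=0$.

## 3 Multivalued vector quasi-equilibrium problems

The proof carries over to multivalued mappings with the following convexity property.

**Definition 4** (Fu (2000)). A mapping $H:K\rightrightarrows Z$ on a convex set $K$ is *properly quasi-convex* if, whenever $u\in[u_1,u_2]\subset K$, $z_1\in H(u_1)$ and $z_2\in H(u_2)$, some $z\in H(u)$ satisfies $z\le z_1$ or $z\le z_2$.

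**Theorem 2.** *Keep the assumptions of Theorem 1 on $X,Y,K,D,S$ and $A$. Suppose that $F:K\times D\times K\rightrightarrows Z$ is continuous and satisfies*

(i) *$F(x,y,x)\subset P$ whenever $x\in K$ and $y\in A(x)$;*

(ii) *$F(x,y,\cdot)$ is properly quasi-convex for each $(x,y)\in K\times D$.*

*Then there is a pair $(\bar x,\bar y)\in K\times D$ with $\bar x\in S(\bar x)$, $\bar y\in A(\bar x)$ and $F(\bar x,\bar y,u)\subset P$ for all $u\in S(\bar x)$.*

*Proof.* Repeat the proof of Theorem 1, writing "$F(x,y,u)\not\subset$" for "$f(x,y,u)\notin$" in the definitions of $W_V$ and $\Phi$.

The set where $F\not\subset\overline{P+V}$ is open because $F$ is l.s.c., so each $W_V$ is open. If there is no solution, then for each $(x,y)\in E$ there are $u\in S(x)$ and $z\in F(x,y,u)\setminus P$. Hence the sets $W_V$ cover $E$, and (1) follows.

The set where $F\subset P+V$ is open because $F$ is u.s.c., so $\Phi$ has closed graph. For convexity, let $u\in[u_1,u_2]$ and $z_i\in F(x,y,u_i)\setminus(P+V)$ for $i=1,2$. By (ii), some $z\in F(x,y,u)$ satisfies $z\le z_i$ for some $i$, and then $z\notin P+V$.

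Lemma 2 now gives $(x,y)\in E$ with $F(x,y,x)\not\subset P+V$, which contradicts (i). ∎
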